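\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\logit}{\operatorname{logit}}

\title{The Exact Horizon Dependence of Robustness to Modeling Errors in Risk-Sensitive Markov Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted Markov decision processes with Markov risk measures, in which both the transition laws and the risk preferences are subject to relative errors. We first identify the metric on risk transition mappings that long-horizon problems detect. Then, for every convex family of admissible one-step laws, we determine the order of growth in the horizon $H$ of the worst-case Lipschitz coefficient of the normalized value. It is either $\sqrt H$ or the length of the longest ``ladder'' of rare events of weight at least $1/H$, which is at most $\log_2H$. This gives a necessary and sufficient condition for robustness uniformly in the horizon. For additive noise, the order is $\sqrt H$ for singular noise, $\log H/\log\log H$ for uniform noise, $\log\log\log H$ for Gaussian noise, and constant for Laplace noise.
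\end{abstract}

\section{Introduction}
A risk-sensitive controller is often designed once and then operated for a long time. Its design rests on an estimated transition kernel and on an elicited description of the preferences of the decision maker (DM). Both are inexact, and both may drift. Since the one-step risk measures are nested, each error enters the objective again in every period.

Shao, Gupta and Haskell \cite{SGH} asked when the values and policies of such Markov decision processes (MDPs) are robust to these errors. They gave sufficient conditions for continuity when the discount factor $\gamma$ is at most some $\bar\gamma<1$. They also gave a Lipschitz coefficient, which is finite when $\bar\gamma(1+L_\rho)(1+L_D)<1$ for certain Lipschitz coefficients $L_\rho,L_D$ of the data. This requirement fails for long horizons $H=1/(1-\gamma)$, which is where a DM who does not intend to recompute the policy most needs a guarantee.

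We therefore pose the quantitative question: (Q) For a given kind of noise and a given kind of risk aversion, how fast does the effect of a modeling error grow with the horizon? We answer (Q) for relative errors, with matching upper and lower bounds, and without assuming continuity or ergodicity.

\subsection{Applications with Long Horizons}
Two situations motivate our formulation.

\subsubsection{Elicited Preferences}
A DM who minimizes a nested mean-semideviation can usually state its coefficient $\lambda$ only roughly. The contraction property suggests that $\lambda$ must be known to within order $1/H$. Our results give the precision that is needed in the worst case, and show that it depends on the tails of the noise.

\subsubsection{Drifting Noise Laws}
The statistics of demand or of equipment failure change during operation, and the change is often known only up to a percentage. We allow the perturbation to be different in every period, and we bound the loss from keeping the original policy.

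\subsection{Related Works}
Markov risk measures and their dynamic programming equations are due to Ruszczy\'nski \cite{Rus}. The results of \cite{SGH} build on the parametric continuity theory of Dutta, Majumdar and Sundaram \cite{DMS} and the Lipschitz theory of Hinderer \cite{Hin}. Kara and Y\"uksel \cite{KY} studied robustness to incorrect kernels, and Wang and Blanchet \cite{WB} obtained Lipschitz regularity for Wasserstein-robust control. These works treat a fixed discount factor.

For Markov chains on general spaces, the usual perturbation bounds multiply the one-step error by the horizon or the mixing time; see \cite{Mit} and the survey \cite{RSQ}. The closest results to ours concern finite spaces. O'Cinneide \cite{OC} showed that the effect of relative errors on a stationary distribution is controlled by the number of states alone; see also \cite{TVW}. Solan \cite{Sol} and Chatterjee \cite{Cha} proved such bounds for values, uniformly in $\gamma$. We find the condition that replaces finiteness of the state space, and the exact growth when that condition fails.

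Several familiar ideas appear in our proofs. Our metric is a dual form of Hilbert's projective metric \cite{Bir}, related to the gain--loss ratio of \cite{BL}. We compare value functions through a concave change of unknown, as is common for Hamilton--Jacobi equations, and build it from the kinks used in Tanaka's formula. One of our lower bound models is a version of the reset chains of reinforcement learning \cite{KS}.

\subsection{Contributions and Outline of this Paper}
\begin{enumerate}
\item We define a one-step distance $\Delta$ between risk transition mappings. The largest error that can result from replacing one mapping by another at a single state--action pair is exactly $\tanh(\Delta/4)$.
\item For every convex family of one-step laws, we determine the order of growth of the Lipschitz coefficient with respect to $\Delta$. No order strictly between $\log H$ and $\sqrt H$ is possible.
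\item We characterize the convex families for which robustness is uniform in the horizon.
\item We compute the growth for standard noise laws, and characterize the distortion risk measures for which relative errors in the kernel are small in $\Delta$.
\end{enumerate}
Section \ref{sec:form} sets up the problem, and Section \ref{sec:neutral} recalls the risk-neutral results. The main results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}, with the longer arguments in the appendices. Section \ref{sec:ex} estimates $\Delta$ for common risk measures, and Section \ref{sec:concl} concludes.

\subsection{Notation and Definitions}
Functions on a measurable space are bounded and measurable, and $\|\cdot\|$ is the supremum norm. We write $\mu f=\int f\,d\mu$, $x_\pm=\max\{\pm x,0\}$ and $\logit x=\log(x/(1-x))$. The relation $A(H)\asymp B(H)$ means that $A/B$ stays between two positive constants for large $H$. These constants may depend on the family of laws under discussion.

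We use the following standard \emph{piercing property}. If a family of compact subintervals of a bounded interval has at most $n$ pairwise disjoint members, then some set of $n$ points meets all its members. For a finite family, one repeatedly takes the smallest right endpoint among the intervals not yet met. The general case follows by compactness.

\section{Problem Formulation}\label{sec:form}

\subsection{Risk-Sensitive Problem}
The state space $\cS$ is an arbitrary measurable space. A \emph{risk transition mapping} is a functional
\[
\sigma(f)=\sup_{\mu\in\Psi}\mu f ,
\]
where the \emph{risk envelope} $\Psi$ is a nonempty set of probability measures on $\cS$. It encodes both a transition law and a coherent risk measure. For a risk-neutral DM, $\Psi$ consists of the transition law alone.

A \emph{model} consists of a discount factor $\gamma\in(0,1)$, nonempty action sets $\Gamma(s)$, costs $c(s,a)\in[0,1]$, and mappings $\sigma_{s,a}$ with envelopes $\Psi_{s,a}$. Its normalized value $V$, which is $1-\gamma$ times the optimal nested risk \cite{Rus}, solves
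\begin{equation}\label{eq:bell}
V(s)=\inf_{a\in\Gamma(s)}\{(1-\gamma)c(s,a)+\gamma\sigma_{s,a}(V)\}.
\end{equation}

\subsection{Perturbation of the Model}
A \emph{perturbation} replaces $\sigma_{s,a}$ at time $t$ by another risk transition mapping $\sigma'_{t,s,a}$. Its value is $V'=V'_0$, where
\begin{equation}\label{eq:bell2}
V'_t(s)=\inf_{a\in\Gamma(s)}\{(1-\gamma)c(s,a)+\gamma\sigma'_{t,s,a}(V'_{t+1})\}.
\end{equation}
We consider models and perturbations for which \eqref{eq:bell} and \eqref{eq:bell2} have uniformly bounded measurable solutions. This is only a measurability requirement. By contraction, the solutions are unique and take values in $[0,1]$.

\begin{definition}[Gain--Loss Distance]
For $d\in\mathbb R$, let $G_df=f_+-e^{-d}f_-$. The distance $\Delta(\sigma,\sigma')\in[0,\infty]$ is the infimum of those $d\ge0$ such that, for all $f$,
\begin{equation}\label{eq:dist}
\sigma(G_df)\le0\ \Rightarrow\ \sigma'(f)\le0
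\qquad\text{and}\qquad
\sigma'(G_df)\le0\ \Rightarrow\ \sigma(f)\le0 .
\end{equation}
The \emph{size} of a perturbation is $\sup_{t,s,a}\Delta(\sigma_{s,a},\sigma'_{t,s,a})$.
\end{definition}

In words, a position that one DM accepts even after its gains are reduced by the factor $e^{-d}$ is accepted by the other. The identity $G_dG_{d'}=G_{d+d'}$ gives the triangle inequality. Since $G_df$ is nondecreasing and continuous in $d$, and $G_d(f-\varepsilon)\le G_df-e^{-d}\varepsilon$, condition \eqref{eq:dist} holds for all finite $d\ge\Delta(\sigma,\sigma')$.

Relative errors in the envelopes are small in this distance. Suppose that each measure $\mu'$ in either envelope has a partner $\mu$ in the other such that
\begin{equation}\label{eq:ratio}
r\mu\le\mu'\le re^d\mu\quad\text{for some }r>0 .
\end{equation}
Then $\mu'f\le re^d\mu(G_df)$, and so $\Delta\le d$.

\begin{definition}[Lipschitz Coefficient]
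Let $\cQ$ be a nonempty set of probability measures on $\cS$. A model is \emph{built from} $\cQ$ if each $\Psi_{s,a}$ is either a subset of $\cQ$ or a single Dirac mass. We let $\kappa_\cQ(H)$ be the least constant such that
\[
\|V'-V\|\le\kappa_\cQ(H)\,d
\]
for every model built from $\cQ$ with $1/(1-\gamma)\le H$ and every perturbation of finite size $d$.
\end{definition}

The Dirac masses allow deterministic moves, such as resetting or remaining in a failed state. The perturbed envelopes need not lie in $\cQ$.

The same coefficient controls policies. Let $\pi$ attain the infimum in \eqref{eq:bell}. The model restricted to $\Gamma(s)=\{\pi(s)\}$ still has value $V$, so the perturbed value $V'^{\pi}$ of $\pi$ satisfies
\begin{equation}\label{eq:policy}
0\le V'^{\pi}-V'\le2\kappa_\cQ(H)\,d .
\end{equation}
Question (Q) asks for the order of growth of $\kappa_\cQ$.

\section{Results for the Risk-Neutral Case}\label{sec:neutral}
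We recall what is known, for comparison only. Let $q,q'$ be kernels with $e^{-d}q\le q'\le e^dq$, and let the DM be risk-neutral. Contraction gives $\|V'-V\|=O(Hd)$, and the total variance argument of \cite{AMK} improves this to $O(\sqrt H\,d)$. On a finite space the horizon disappears.

\begin{theorem}[{\cite{Sol}; \cite[Theorem 4]{Cha}}]\label{thm:solan}
For two such Markov chains on a finite set $\cS$, we have $\|V'-V\|\le e^{2|\cS|d}-1$ for every $\gamma$.
\end{theorem}

The proof writes $V$ as a ratio of polynomials of degree at most $|\cS|$ with nonnegative coefficients. It gives no information on continuous state spaces such as those of \cite{SGH}.

\section{Main Results}\label{sec:main}

\subsection{The Distance Detected by Long Horizons}
The first result shows that robustness uniformly in the horizon forces the choice of $\Delta$.

\begin{theorem}\label{thm:metric}
Let $\sigma,\sigma'$ be risk transition mappings on a measurable space $\Omega$. Consider all models, with any discount factor and any state space containing $\Omega$, that use $\sigma$ at some state--action pair. Let $V'$ be the value when $\sigma$ is replaced by $\sigma'$ at that pair only. Then
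\[
\sup\|V'-V\|=\tanh\big(\Delta(\sigma,\sigma')/4\big),
\]
where $\tanh\infty=1$.
\end{theorem}

\subsection{The Order of Growth}
Two one-step quantities determine $\kappa_\cQ$. For $u\in(0,1)$, let $N(u)$ be the supremum of those $k$ for which there are disjoint measurable sets $B_1,\dots,B_k$ and measures $\mu_j\in\cQ$ with $\mu_j(B_j)\ge u$. Put
\[
u^*=\inf\{u\in(0,1):N(u)<\infty\},\qquad\inf\emptyset=1 .
\]
Doeblin's hypothesis \cite[Chapter V]{Doob} implies $u^*<1$. This condition does not require ergodicity, and it holds on every finite space.

\begin{definition}[Ladder]
A \emph{ladder} of length $k$ in $\cQ$ consists of measures $\mu_j\in\cQ$, measurable sets $B_j$ and numbers $p_j\in(0,\frac12]$, for $1\le j\le k$, such that
\begin{equation}\label{eq:ladder}
\mu_j(B_j)\ge p_j,\qquad \mu_i(B_j)\le p_ip_{i+1}\cdots p_j\quad\text{for }i<j .
\end{equation}
Its \emph{weight} is $p_1\cdots p_k$. We let $\Lambda_\cQ(H)$ be the largest length of a ladder of weight at least $1/H$.
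\end{definition}

We call $(\mu_j,B_j,p_j)$ the $j$th rung. Condition \eqref{eq:ladder} says that jumping from rung $i$ to rung $j$ is no more likely than climbing all the rungs in between. Every subsequence of a ladder is a ladder, and $\Lambda_\cQ(H)\le\log_2H$.

\begin{theorem}\label{thm:main}
Let $\cQ$ be convex and $H\ge16$.
\begin{enumerate}[label=(\roman*)]
\item If $u^*<1$, then $1+\kappa_\cQ(H)\asymp1+\Lambda_\cQ(H)$. More precisely, there is an absolute constant $C$ such that, for every $u\in(u^*,1)$,
\[
\frac{\Lambda_\cQ(H)}{3000}-1\ \le\ \kappa_\cQ(H)\ \le\ \frac{C\,N(u)}{(1-u)^2}\big(1+\Lambda_\cQ(H)\big).
\]
\item If $u^*=1$, then $\sqrt H/80\le\kappa_\cQ(H)\le12\sqrt H$.
\end{enumerate}
The upper bounds hold without convexity. The lower bounds already hold for uncontrolled risk-neutral models whose only perturbation is a small mean-semideviation risk aversion.
\end{theorem}

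\begin{corollary}\label{cor:regimes}
Let $\cQ$ be convex.
\begin{enumerate}[label=(\roman*)]
\item We have $\kappa_\cQ(H)\asymp\sqrt H$ if $u^*=1$, $\kappa_\cQ(H)\asymp\log H$ if $0<u^*<1$, and $\kappa_\cQ(H)=o(\log H)$ if $u^*=0$.
\item We have $\sup_H\kappa_\cQ(H)<\infty$ if and only if the ladders in $\cQ$ have bounded length.
\item For $b\in(0,1]$, let $\cQ^b$ be the set of probability measures $\mu$ with $bq\le\mu\le q/b$ for some $q\in\cQ$. Then $1+\kappa_{\cQ^b}(H)\asymp1+\kappa_\cQ(H)$.
\end{enumerate}
\end{corollary}

By (iii), risk measures whose envelope densities are bounded above and away from zero leave the order of growth unchanged. Example \ref{ex:lambda} gives two such measures.

\subsection{Systems with Noise}
Consider real-valued dynamics $S_{t+1}=F(S_t,A_t)+W_t$, where $|F|\le1$ and $W_t$ has law $\nu$. Let $\cQ_\nu$ be the convex hull of the translates of $\nu$ by points of $[-1,1]$. Taking the hull allows $F$ to be randomized.

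\begin{theorem}\label{thm:noise}
For $\cQ_\nu$, the number $u^*$ is the mass of the singular part of $\nu$. In particular, $\kappa_{\cQ_\nu}(H)=o(\log H)$ if and only if $\nu$ has a density. The exact orders in the following cases are:
\begin{center}
\begin{tabular}{cll}
\hline
& family $\cQ$ & order of $1+\kappa_\cQ(H)$\\
\hline
(a) & $\cQ_\nu$, $\nu$ singular & $\sqrt H$\\
(b) & $\cQ_\nu$, $\nu$ with singular mass in $(0,1)$ & $\log H$\\
(c) & $\cQ_\nu$, $\nu$ uniform on $[-1,1]$ & $\log H/\log\log H$\\
(d) & mixtures of exponential laws with rates in $[1,2]$ & $\log\log H/\log\log\log H$\\
(e) & $\cQ_\nu$, $\nu$ standard Gaussian & $\log\log\log H$\\
(f) & $\cQ_\nu$, $\nu$ standard Laplace & $1$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\subsection{Discussion}
The same orders describe the worst-case loss from keeping a nominally optimal policy. The upper bound is \eqref{eq:policy}. For the lower bound, take the uncontrolled models of Theorem \ref{thm:main} and add at each state $s$ an action that stays at $s$ at cost $V(s)$. The original action remains nominally optimal, while the perturbed optimal value is at most $V$. The whole increase in the value of the original policy is then a loss.

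To obtain continuous envelopes, \cite[Section 6]{SGH} assumes that their densities are dominated by an integrable function $\bar\phi$. This gives $N(u)\le\|\bar\phi\|_1/u$. Inequality \eqref{eq:count} below, with $t=(\log H)^{-1/2}$, then yields $\kappa_\cQ(H)=O(\log H/\log\log H)$ with no continuity assumption. Row (c) shows that this order is attained.

The coefficient $\kappa_\cQ$ is a worst case over models, so a particular model may be less sensitive. The restriction to relative errors is essential. An error in total variation can open a path to a costly absorbing state, and is then amplified by order $H$ even with two states.

\section{Proofs of Main Results}\label{sec:proofs}
All the upper bounds use the following comparison.

\begin{lemma}\label{lem:comp}
Let $\varphi:[0,1]\to[0,1]$ be continuous, nondecreasing and concave, with $\varphi(x)\ge x$. Let $\beta\ge0$, and suppose that for all $t,s,a$,
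\[
\sigma'_{t,s,a}(\varphi(V))\le\varphi(\sigma_{s,a}(V))+\beta .
\]
Then $V'\le\varphi(V)+\beta/(1-\gamma)$. If instead $\varphi$ is convex, $\varphi(x)\le x$ and $\sigma'_{t,s,a}(\varphi(V))\ge\varphi(\sigma_{s,a}(V))-\beta$, then $V'\ge\varphi(V)-\beta/(1-\gamma)$.
\end{lemma}
\begin{proof}
Let $e_t=\sup(V'_t-\varphi(V))$. Using $c\le\varphi(c)$ and concavity, we get
\[
(1-\gamma)c+\gamma\sigma'_{t,s,a}(V'_{t+1})\le\varphi\big((1-\gamma)c+\gamma\sigma_{s,a}(V)\big)+\gamma(\beta+e_{t+1}).
\]
Taking the infimum over $a$ gives $e_t\le\gamma(\beta+e_{t+1})$. Since $(e_t)$ is bounded, $e_0\le\beta/(1-\gamma)$. The convex case is the same with the inequalities reversed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:metric}}
{\bf Upper bound.} We may assume $d=\Delta(\sigma,\sigma')<\infty$. Put $m=\sigma(V)$ and
\[
\varphi(x)=\frac{e^d\min\{x,m\}+(x-m)_+}{e^dm+1-m}.
\]
Then $G_d(\varphi(V)-\varphi(m))$ is a positive multiple of $V-m$, so \eqref{eq:dist} gives $\sigma'(\varphi(V))\le\varphi(m)$. At the unperturbed pairs, the hypothesis of Lemma \ref{lem:comp} with $\beta=0$ follows from Jensen's inequality. Hence $V'-V\le\varphi(m)-m$. The maximum of this over $m$ is $(e^{d/2}-1)/(e^{d/2}+1)=\tanh(d/4)$. Exchanging $\sigma$ and $\sigma'$ bounds $V-V'$.

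{\bf Lower bound.} Let $0\le d<\Delta(\sigma,\sigma')$. After exchanging the mappings if necessary, some $f$ has $\sigma(G_df)\le0<\sigma'(f)$. Subtracting a small constant from $f$ makes both inequalities strict. Put
\[
\overline x=\frac1{1+e^{-d/2}},\qquad \underline x=1-\overline x,\qquad z=\mathbf 1_{\{f>0\}},\qquad n_0=\frac{f_+}{\underline x}+\frac{f_-}{\overline x}.
\]
Then $n_0(z-\overline x)=f$ and $n_0(z-\underline x)=e^{d/2}G_df$. For large $M$, the bounded integer-valued function $n=\lfloor Mn_0\rfloor+1$ therefore satisfies
\begin{equation}\label{eq:signs}
\sigma(n(z-\underline x))<0,\qquad\sigma'(n(z-\overline x))>1 .
\end{equation}
Let $s_0$ be a new state with cost $0$ and mapping $\sigma$. From $\omega\in\Omega$, let the system move deterministically, pay $z(\omega)$ for $n(\omega)$ periods, and then be back at $s_0$. Thus $V=(1-\gamma^n)z+\gamma^nV(s_0)$ on $\Omega$, and $V(s_0)$ is the zero of the strictly decreasing function
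\[
x\mapsto\gamma\,\sigma\Big(\frac{1-\gamma^n}{1-\gamma}(z-x)\Big)-x .
\]
As $\gamma\to1$, this function tends to $\sigma(n(z-x))-x$. The same holds for $\sigma'$. By \eqref{eq:signs}, $V(s_0)<\underline x$ and $V'(s_0)>\overline x$ for $\gamma$ near $1$. Finally, $\overline x-\underline x=\tanh(d/4)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
The proof has three steps.
\begin{enumerate}
\item We bound $\kappa_\cQ$ by the number of kinks that $\varphi$ needs in Lemma \ref{lem:comp}.
\item We show that if many kinks are needed and $u^*<1$, then $\cQ$ contains a long ladder.
\item We turn a long ladder into a sensitive model.
\end{enumerate}

{\bf Upper bounds.} Fix $f:\cS\to[0,1]$. For a probability measure $\mu$, put
\[
m_\mu=\mu f,\qquad h_\mu=\mu(f-m_\mu)_+=\mu(f-m_\mu)_-,\qquad T_\mu(y)=\mu(f-y)_+-(m_\mu-y)_+ .
\]
We have $T_\mu(y)=\int_y^\infty\mu(f>x)\,dx$ for $y\ge m_\mu$, and $T_\mu(y)=\mu(y-f)_+$ for $y\le m_\mu$. So $T_\mu$ is nonnegative, $1$-Lipschitz and unimodal, with peak $h_\mu$ at $m_\mu$. If $h_\mu>0$, we call
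\[
J_\mu=\{y:T_\mu(y)\ge h_\mu/2\}
\]
the \emph{window} of $\mu$. It is a compact subinterval of $[0,1]$ that contains $[m_\mu-h_\mu/2,\,m_\mu+h_\mu/2]$.

Let $W(h_0)$ be the largest number, over all $f$, of pairwise disjoint windows of measures $\mu\in\cQ$ with $h_\mu>h_0$. Comparing lengths gives $W(h_0)\le1/h_0$.

\begin{lemma}\label{lem:kinks}
For every $h_0\ge1/H$, we have $\kappa_\cQ(H)\le8W(h_0)+4Hh_0$.
\end{lemma}
\begin{proof}See Appendix \ref{app:kinks}.\end{proof}

\begin{lemma}\label{lem:extract}
If $N(u)<\infty$, then $W(1/H)\le C\,N(u)(1-u)^{-2}(1+\Lambda_\cQ(H))$ for an absolute constant $C$.
\end{lemma}
\begin{proof}See Appendix \ref{app:extract}.\end{proof}

Taking $h_0=1/H$ proves the upper bound in (i). Taking $h_0=H^{-1/2}$ proves the upper bound in (ii).

{\bf Lower bounds.} Consider an uncontrolled risk-neutral model built from $\cQ$, with kernel $P$ and $1/(1-\gamma)\le H$. Perturb it to the mean-upper-semideviation
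\[
\sigma^\lambda_s(f)=Pf(s)+\lambda\int\big(f(y)-Pf(s)\big)_+P(s,dy).
\]
The envelope has densities $1+\lambda(\zeta-P\zeta(s))$ with $0\le\zeta\le1$. By \eqref{eq:ratio}, the size of this perturbation is at most $-\log(1-\lambda)$.

Write $h[f](s)$ for the integral above. The perturbed value satisfies $V^\lambda-V=\lambda\gamma(I-\gamma P)^{-1}h[V^\lambda]$. Hence $V^\lambda\to V$ uniformly as $\lambda\downarrow0$, and dividing by $\lambda$ gives
\begin{equation}\label{eq:D}
\kappa_\cQ(H)\ge\|D\|,\qquad\text{where }D=\gamma(I-\gamma P)^{-1}h[V].
\end{equation}

\begin{lemma}\label{lem:climb}
Let $\cQ$ be convex and $k=\lfloor\Lambda_\cQ(H)/44\rfloor\ge8$. Then some such model has $\|D\|\ge k/64$.
\end{lemma}
\begin{proof}See Appendix \ref{app:climb}.\end{proof}

This proves the lower bound in (i), in fact for every convex $\cQ$.

For (ii), let $n=4\lfloor\sqrt H/4\rfloor\ge\sqrt H/2$ and $\gamma=1-n^{-2}$. Consider first the simple random walk on $\{0,\dots,n\}$, absorbed at both ends, with cost $j/n$ at $j$. Then $V(j)=j/n$, and $h[V]=1/(2n)$ at interior states. By Kolmogorov's inequality, the walk from $n/2$ survives $n^2/8$ steps with probability at least $1/2$. Since $\gamma^{n^2/8}\ge7/8$,
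\[
D(n/2)\ge\frac1{2n}\cdot\frac12\cdot\frac{n^2}8\cdot\frac78>\frac n{40}.
\]

Now let $u^*=1$. For each $\varepsilon>0$ there are a measurable partition $B_0,\dots,B_n$ of $\cS$ and measures $\mu_j\in\cQ$ with $\mu_j(B_j)\ge1-\varepsilon$. Give the states in $B_j$ the cost $j/n$. Make them absorbing if $j\in\{0,n\}$, and give them the law $(\mu_{j-1}+\mu_{j+1})/2$ otherwise. Then $V$ and $D$ are constant on each $B_j$. They are the corresponding quantities for a chain on $\{0,\dots,n\}$ whose matrix tends to that of the walk as $\varepsilon\to0$. Since $D$ is continuous in the matrix, \eqref{eq:D} gives $\kappa_\cQ(H)\ge\sqrt H/80$. \qed

\subsection{Proof of Corollary \ref{cor:regimes}}
Fix $t\in(0,\frac12]$ and suppose that $N(t)=\infty$. Given $k$, take at least $k(1+t^{-k})$ disjoint sets, each charged with mass at least $t$ by a measure in $\cQ$. Select one set with its measure, and discard the at most $t^{-k}$ other sets to which that measure gives mass above $t^k$. Repeating this $k$ times produces a ladder with all $p_j=t$. Hence
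\begin{equation}\label{eq:long}
N(t)=\infty\quad\Longrightarrow\quad\Lambda_\cQ(H)\ge\lfloor\log H/\log(1/t)\rfloor .
\end{equation}

Conversely, a ladder of weight at least $1/H$ has at most $\log H/\log(1/t)$ rungs with $p_j<t$. Keep the first, third, fifth, and so on, of the other rungs, and renumber them. Then $\mu_i(B_j)\le4^{-(j-i)}p_i$ for $i<j$. The disjoint sets $B_i\setminus\bigcup_{j>i}B_j$ therefore have $\mu_i$-mass at least $2t/3$, and so
\begin{equation}\label{eq:count}
\Lambda_\cQ(H)\le\frac{\log H}{\log(1/t)}+2N(t/2).
\end{equation}
Part (i) follows from Theorem \ref{thm:main}, the bound $\Lambda_\cQ\le\log_2H$, and these two estimates. When $u^*=0$, we let $H\to\infty$ and then $t\to0$ in \eqref{eq:count}.

If ladders have bounded length, then $u^*=0$ by \eqref{eq:long}, and $\kappa_\cQ$ is bounded by Theorem \ref{thm:main}(i). Otherwise $\Lambda_\cQ$ is unbounded, and so is $\kappa_\cQ$. This proves (ii).

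For (iii), note that $\cQ^b$ is convex and contains $\cQ$. If $bq\le\mu$ and $\mu(B)\ge u$, then $q(B)\ge1-(1-u)/b$. Thus $u^*<1$ holds for both families or for neither, and it remains to compare their ladders.

Given a ladder in $\cQ^b$, keep every $M$th rung, where $2^{1-M}\le b^3$, and renumber. Let $q_j\in\cQ$ correspond to $\mu_j$. Then $q_j(B_j)\ge bp_j$, and for $i<j$,
\[
q_i(B_j)\le b^{3(j-i)-1}p_i\cdots p_j\le(bp_i)\cdots(bp_j).
\]
This is a ladder in $\cQ$, and its weight is at least that of the original ladder. Hence $\Lambda_\cQ\ge\lfloor\Lambda_{\cQ^b}/M\rfloor$. \qed

\subsection{Proof of Theorem \ref{thm:noise}}
Let $\alpha$ be the singular mass of $\nu$, and let $\phi$ be the density of its absolutely continuous part. Among $k$ disjoint sets, some set $B$ meets $[-R-1,R+1]$ in Lebesgue measure at most $(2R+2)/k$. Every $\mu\in\cQ_\nu$ then satisfies
\[
\mu(B)\le\alpha+\int_{|y|>R}\phi+\sup_{|E|\le(2R+2)/k}\int_E\phi .
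\]
Taking $R$ and then $k$ large shows that $u^*\le\alpha$.

Let $Z$ be a Lebesgue-null Borel set with $\nu(Z)=\alpha$. By Fubini's theorem, $\nu(Z+x)=0$ for almost every $x$. We can therefore choose $x_1,x_2,\ldots\in[-1,1]$ with $\nu(Z+x_i-x_j)=0$ for $i<j$. The sets $(Z+x_j)\setminus\bigcup_{i<j}(Z+x_i)$ are disjoint, and the translate of $\nu$ by $x_j$ gives the $j$th set mass $\alpha$. Thus $u^*=\alpha$.

Corollary \ref{cor:regimes}(i) now gives the statement on densities and rows (a) and (b). In the other rows $u^*=0$; for (d), this holds because all the densities are at most $2e^{-y}$. By Theorem \ref{thm:main}(i) it remains to compute $\Lambda_\cQ$, which we do in Appendix \ref{app:noise}. \qed

\section{Distances between Risk Transition Mappings}\label{sec:ex}
We now express errors in the preferences and in the kernel in terms of $\Delta$.

\subsection{Errors in the Preferences}
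\begin{example}[Coefficient of Risk Aversion]\label{ex:lambda}
Let $\sigma^\lambda(f)=(1-\lambda)qf+\lambda\sigma(f)$, where the envelope of $\sigma$ has densities $0\le\phi\le M$ with respect to $q$. The mean-upper-semideviation of order one has this form with $M=2$. The mean-CVaR with tail mass $\alpha$ has it with $M=1/\alpha$.

The derivative of $\log(1-\lambda+\lambda\phi)$ in $\lambda$ lies between $-1/(1-\lambda)$ and $(M-1)/(1-\lambda)$. By \eqref{eq:ratio},
\[
\Delta(\sigma^\lambda,\sigma^{\lambda'})\le\frac{M\,|\lambda-\lambda'|}{1-\bar\lambda}\qquad\text{for }\lambda,\lambda'\in[0,\bar\lambda],\quad\bar\lambda<1 .
\]
The densities of $\sigma^\lambda$ lie in $[1-\bar\lambda,M]$, so Corollary \ref{cor:regimes}(iii) applies. For example, with additive Gaussian noise and any measurable $F$ with $|F|\le1$, the normalized value is $O(\log\log\log H)$-Lipschitz in $\lambda\in[0,\bar\lambda]$.
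\end{example}

\subsection{Errors in the Kernel}
Let $\psi:[0,1]\to[0,1]$ be continuous and concave, with $\psi(0)=0$ and $\psi(1)=1$. Put $\check\psi(w)=1-\psi(1-w)$. The associated distortion risk measure under the law $q$ is
\[
\sigma_q(f)=\int_0^\infty\psi(q(f>y))\,dy-\int_0^\infty\check\psi(q(f\le-y))\,dy .
\]

\begin{proposition}\label{prop:doubling}
Suppose that
\begin{equation}\label{eq:doubling}
\check\psi(2w)\le C\check\psi(w)\quad\text{for all }w\in[0,\tfrac12].
\end{equation}
Then $\Delta(\sigma_q,\sigma_{q'})\le(1+2C)d$ whenever $e^{-d}q\le q'\le e^dq$ and $d\le\log2$. Conversely, if for some $d>0$ the distance is bounded over all such pairs on a two-point space, then \eqref{eq:doubling} holds for some $C$.
\end{proposition}
\begin{proof}
Let $w=q(B)$ and $w'=q'(B)$. Concavity gives $\psi(w')\le e^d\psi(w)$. We claim that $\check\psi(w)\le e^{2Cd}\check\psi(w')$, and we may assume $w>w'$. If $w'\le\frac12$, convexity gives
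\[
\check\psi(w)\le\check\psi(w')+(e^d-1)\check\psi(2w')\le(1+2Cd)\check\psi(w').
\]
If $w'>\frac12$, then $\check\psi(w)-\check\psi(w')=\psi(1-w')-\psi(1-w)\le d$, while $\check\psi(w')\ge1/C$. This proves the claim. Integrating, we obtain $\sigma_{q'}(f)\le e^d\sigma_q(G_{(1+2C)d}f)$, and the same holds with $q$ and $q'$ exchanged.

For the converse, let $f$ equal $-r<0$ with probability $w$, and $1$ otherwise. Then $\sigma_q(f)\le0$ exactly when $(1+r)\check\psi(w)\ge1$. A bound $\Delta\le A$ therefore implies $\check\psi(w')\le e^A\check\psi(w)$ whenever $|\logit w-\logit w'|\le d$. Iterating shows that $\check\psi>0$ on $(0,1]$ and that \eqref{eq:doubling} holds for $w\le\frac14$. Positivity covers the remaining $w$.
\end{proof}

\begin{example}[Law-Invariant Risk Measures]
By Kusuoka's theorem \cite{Kus,Sha}, a real-valued law-invariant coherent risk measure $\rho$ on an atomless $L_p$, $p<\infty$, is a supremum of distortion risk measures. For $\lambda<1$, the measure $(1-\lambda)\mathbb E+\lambda\rho$ is then a supremum over distortions with $(1-\lambda)w\le\check\psi(w)\le w$. Condition \eqref{eq:dist} is preserved under suprema. Hence the bound of Proposition \ref{prop:doubling} applies to this measure with $C=2/(1-\lambda)$.
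\end{example}

\begin{example}[Conditional Value-at-Risk]
For CVaR with tail mass $\alpha<1$, the function $\check\psi$ vanishes exactly on $[0,1-\alpha]$. Two-point laws with $w\le1-\alpha<w'$ therefore have $\Delta=\infty$, however close they are. By Theorem \ref{thm:metric}, an arbitrarily small relative error in one transition can move the normalized value by almost $1$. Any positive weight on the mean removes this effect.
\end{example}

\section{Conclusion}\label{sec:concl}
For every convex family of one-step laws, we have determined how the worst-case effect of relative errors in the kernel and in the risk preferences grows with the horizon. If the family contains arbitrarily many nearly disjoint laws, the order is $\sqrt H$. Otherwise it is the length of the longest ladder of weight at least $1/H$. In particular, the horizon-free robustness of Theorem \ref{thm:solan} extends to a convex family on a general state space exactly when its ladders have bounded length.

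\appendix

\section{Proof of Lemma \ref{lem:kinks}}\label{app:kinks}
Fix a model and a perturbation of size $d$. Since $\|V'-V\|\le1$ and $Hh_0\ge1$, we may assume $d\le1$. Put $\delta=e^d-1\le2d$ and $W=W(h_0)$. If $4\delta W>1$, the claim is again trivial, so assume $4\delta W\le1$.

Take $f=V$. By the piercing property, some points $y_1,\dots,y_W\in[0,1]$ meet every window $J_\mu$ with $\mu\in\cQ$ and $h_\mu>h_0$. Define
\[
U(x)=\sum_{j=1}^W\big[x(1-y_j)-(x-y_j)_+\big],\qquad\varphi_\pm(x)=x\pm4\delta U(x).
\]
The function $U$ is concave and $W$-Lipschitz, vanishes at $0$ and $1$, and satisfies $0\le U\le W/4$. Hence $\varphi_\pm$ are nondecreasing $2$-Lipschitz maps of $[0,1]$ onto itself. For every $\mu$ in every nominal envelope,
\begin{equation}\label{eq:gap}
U(m_\mu)-\mu\,U(V)=\sum_jT_\mu(y_j)\ge(h_\mu-h_0)/2 .
\end{equation}
Indeed, if $h_\mu>h_0$, then $\mu$ is not a Dirac mass, so $\mu\in\cQ$ and some $y_j$ lies in $J_\mu$. Otherwise the right side is nonpositive.

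Fix $\sigma=\sigma_{s,a}$, $\sigma'=\sigma'_{t,s,a}$ and $\mu\in\Psi_{s,a}$, and put $\beta=2\delta h_0$.

First let $Y=\varphi_+(V)-\varphi_+(m_\mu)$. Then $\mu Y\le-2\delta(h_\mu-h_0)$ by \eqref{eq:gap}, and $\mu Y_+\le2h_\mu$. Since $e^dG_dx=x+\delta x_+$,
\[
e^d\mu\,G_d(Y-\beta)\le\mu Y-\beta+\delta\mu Y_+\le0 .
\]
Replacing $m_\mu$ by $\sigma(V)\ge m_\mu$ only decreases $Y$. Taking the supremum over $\mu$ and applying \eqref{eq:dist}, we obtain $\sigma'(\varphi_+(V))\le\varphi_+(\sigma(V))+\beta$.

Next let $Y=\varphi_-(V)-\varphi_-(m_\mu)$. Then $\mu Y\ge2\delta(h_\mu-h_0)$ and $\mu Y_-\le2h_\mu$. Since $G_{-d}x=x-\delta x_-$, for every $\varepsilon>0$ we have
\[
\sigma\big(G_{-d}(Y+\beta+\varepsilon)\big)\ge\mu Y+\beta+\varepsilon-\delta\mu Y_->0 .
\]
The contrapositive of the second implication in \eqref{eq:dist} gives $\sigma'(Y+\beta+\varepsilon)>0$. Letting $\varepsilon\downarrow0$ and taking the supremum over $\mu$, we obtain $\sigma'(\varphi_-(V))\ge\varphi_-(\sigma(V))-\beta$.

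Lemma \ref{lem:comp} now yields $\|V'-V\|\le\delta W+H\beta\le d(2W+4Hh_0)$. \qed

\section{Proof of Lemma \ref{lem:extract}}\label{app:extract}
Fix $f$ and $n\ge1$ measures in $\cQ$ with disjoint windows and $h_\mu>1/H$. Put $N=N(u)$ and $K=2/(1-u)$.

{\bf Step 1: many windows lie on geometric scales around one point.} By Markov's inequality, $\mu(|f-m_\mu|\le Kh_\mu)\ge u$. So at most $N$ of the intervals $[m_\mu-Kh_\mu,\,m_\mu+Kh_\mu]$ are pairwise disjoint, and $N$ points meet them all. One of these points, say $z$, lies in the intervals of at least $n/(2N)$ measures whose means are all on the same side of $z$.

Replacing $f$ by $1-f$ reflects all windows. We may therefore list these measures so that $z\le m_1<m_2<\cdots$. Put $x_j=m_j-z\le Kh_j$, and let $m_j+r_j$ be the right endpoint of the $j$th window. Since the windows are disjoint,
\[
x_{j+1}\ge x_j+\frac{h_j}2\ge\Big(1+\frac1{2K}\Big)x_j,\qquad r_j\le x_{j+1}.
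\]
Let $M=1+\lceil128K^2\rceil$. Then $(1+\frac1{2K})^{M-1}\ge64K$, so $h_{j+M}\ge x_{j+M}/K\ge64r_j$. Keep the indices $1,1+M,1+2M,\dots$ and renumber them. We obtain $k\ge n/(2NM)$ measures with
\begin{equation}\label{eq:scales}
h_{j+1}\ge64\,r_j\qquad\text{for }1\le j<k .
\end{equation}

{\bf Step 2: these measures form a ladder.} Let $F_i(y)=\mu_i(f>y)$ and $I_j=[m_j,m_j+r_j]$. By the definition of the windows,
\[
\int_{I_j}F_j=\frac{h_j}2,\qquad\int_{I_j}F_i\le T_{\mu_i}(m_j)<\frac{h_i}2\quad\text{for }i<j .
\]
Comparing integrals over $I_j$ shows that some $y_j\in I_j$ satisfies
\[
F_j(y_j)\ge\frac{h_j}{4r_j}+\frac{h_j}2\sum_{i<j}2^{-(j-i)}\frac{F_i(y_j)}{h_i}.
\]
Put $B_j=\{f>y_j\}$ and $p_j=F_j(y_j)/2\le\frac12$. Then $p_j\ge h_j/(8r_j)$. By \eqref{eq:scales}, $p_j\ge8h_j/h_{j+1}$ for $j<k$. Consequently, for $i<j$,
\[
\mu_i(B_j)\le2^{j-i+2}\frac{h_i}{h_j}p_j\le p_j\prod_{l=i}^{j-1}\frac{8h_l}{h_{l+1}}\le p_i\cdots p_j .
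\]
So we have a ladder. Since $r_k\le1$, its weight is at least $8^{k-2}h_1$, which exceeds $1/H$ if $k\ge2$. Hence $k\le1+\Lambda_\cQ(H)$, and $n\le2NM(1+\Lambda_\cQ(H))$. \qed

\section{Proof of Lemma \ref{lem:climb}}\label{app:climb}
{\bf Step 1: a stronger ladder.} Take a ladder of length $\Lambda_\cQ(H)$ and weight at least $1/H$. Keep every eleventh rung. Among these, keep the $k$ rungs with the largest $p_j$, in their original order. They are at most a quarter of the rungs first kept, so their weight $w$ satisfies $H^{-1/4}\le w\le2^{-k}$. In particular, $8^k/w\le w^{-4}\le H$.

At least ten rungs were dropped between any two that remain. Renumber the remaining rungs and increase each $p_j$ to $\mu_j(B_j)$. With $\varepsilon=2^{-10}$ and $p=p_1\cdots p_k$, we then have
\begin{equation}\label{eq:strong}
\mu_j(B_j)=p_j,\qquad\mu_i(B_j)\le\varepsilon^{j-i}p_i\cdots p_j\quad(i<j),\qquad8^k/p\le H .
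\end{equation}

{\bf Step 2: an auxiliary chain.} Define the level of a state by $\ell(s)=\max\{j:s\in B_j\}$, with $\max\emptyset=0$. Let $X_0\sim\mu_1$ and $X_{t+1}\sim\mu_{\ell(X_t)+1}$, until the first time $\tau$ at which the level is $k$. We regard the draw of $X_0$ as a step from level $0$.

By \eqref{eq:strong}, a step from level $i$ to level $j>i$ has probability at most $\varepsilon^{j-i-1}p_{i+1}\cdots p_j$. A step from $i$ to $i+1$ has probability at least $p_{i+1}(1-\sum_{l\ge1}\varepsilon^l)\ge p_{i+1}/2$. Hence
\begin{equation}\label{eq:direct}
\mathbb P(\tau=k-1)\ge2^{-k}p .
\end{equation}

On the event $\tau\le k/2-1$, the running maximum of the level increases at $n\le k/2$ times, through values $0=j_0<j_1<\dots<j_n=k$. From any level at most $j_{l-1}$, a step to $j_l$ has probability at most $\varepsilon^{j_l-j_{l-1}-1}p_{j_{l-1}+1}\cdots p_{j_l}$. So each choice of these times and values has probability at most $\varepsilon^{k-n}p\le32^{-k}p$. There are at most $4^k$ choices, which gives
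\begin{equation}\label{eq:short}
\mathbb P(\tau\le k/2-1)\le8^{-k}p .
\end{equation}

Let $g(z)=\mathbb E z^\tau$, with $z^\infty=0$, and take $z\in[\frac14,\frac12]$. By \eqref{eq:direct}, $g(z)\ge4\cdot8^{-k}p$. By \eqref{eq:short}, the terms with $\tau\le k/2-1$ make up at most a quarter of $g(z)$. Using also $k\ge8$ and \eqref{eq:strong}, we get
\begin{equation}\label{eq:g}
\frac4H\le g(z)\le8^{-k}+2^{-3}<\frac14,\qquad\frac{zg'(z)}{g(z)}\ge\frac34\Big(\frac k2-1\Big).
\end{equation}

{\bf Step 3: the model.} Let the states of level $k$ be absorbing with cost $1$. Give every other state the cost $0$ and the law
\[
P(s,\cdot)=(1-\xi)\mu_1+\xi\mu_{\ell(s)+1}\in\cQ ,
\]
where $\xi\in(0,1)$. Put $R=\mu_1V$ and $z=\gamma\xi$. Then $V=1$ at level $k$, and $V(s)=(\gamma-z)R+z\mu_{\ell(s)+1}V$ elsewhere. Iterating along the auxiliary chain gives $R=g(z)+(\gamma-z)R\,(1-g(z))/(1-z)$. Equivalently,
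\begin{equation}\label{eq:odds}
\frac R{1-R}=\frac{1-z}{1-\gamma}\cdot\frac{g(z)}{1-g(z)}.
\end{equation}

Take $\xi=\frac12$. By \eqref{eq:g}, the right side of \eqref{eq:odds} is less than $1$ at $\gamma=\frac12$ and tends to infinity as $\gamma\to1$. Fix $\gamma\in(\frac12,1)$ for which it equals $1$. Then $R=\frac12$ and $1/(1-\gamma)\le2/g(z)\le H$. Differentiating \eqref{eq:odds} in $\xi$ at $\xi=\frac12$ gives
\[
2\,\partial_\xi R=\xi\,\partial_\xi\logit R\ge\frac{zg'(z)}{g(z)}-\frac z{1-z}\ge\frac{3k}8-\frac74\ge\frac k8 .
\]

On the other hand, $\partial_\xi V=\gamma(I-\gamma P)^{-1}\eta$, where $\eta=0$ at level $k$ and elsewhere
\[
\eta(s)=(\mu_{\ell(s)+1}-\mu_1)V=2\mu_{\ell(s)+1}\big(V-PV(s)\big)\le4h[V](s).
\]
The inequality holds because $\mu_{\ell(s)+1}\le2P(s,\cdot)$. Thus $\partial_\xi V\le4D$, and $\|D\|\ge\mu_1D\ge\partial_\xi R/4\ge k/64$. \qed

\section{Proof of Rows (c)--(f) of Theorem \ref{thm:noise}}\label{app:noise}
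For a ladder of length $k$ and weight at least $1/H$, put $L_j=\log(1/p_j)$ and $\bar L_j=L_1+\dots+L_j$. Then $j\log2\le\bar L_j\le\log H$, and \eqref{eq:ladder} gives
\begin{equation}\label{eq:first}
\mu_1(B_j)\le e^{-\bar L_{j-1}}p_j\qquad\text{for }j\ge2 .
\end{equation}

{\bf Laplace noise.} Any two members of $\cQ$ have density ratio at most $e^2$. So \eqref{eq:first} gives $\bar L_{k-1}\le2$, and $k\le3$.

{\bf Uniform noise.} All members of $\cQ$ are dominated by one measure of mass $2$, so $N(t)\le2/t$. Inequality \eqref{eq:count} with $t=(\log H)^{-1/2}$ gives the upper bound. For the lower bound, let $\mu_j$ be the translate of $\nu$ by $j/k$, and let $B_j=(1+\frac{j-1}k,\,1+\frac jk]$. Then $\mu_j(B_j)=1/(2k)$ and $\mu_i(B_j)=0$ for $i<j$. This is a ladder of weight $(2k)^{-k}$.

{\bf Gaussian noise.} Any two members $\mu,\mu'$ of $\cQ$ have density ratio at most $e^{2|y|+1}$ at $y$. Also, $\mu$ gives mass at most $e^{-L}/2$ to $\{|y|>1+\sqrt{2(L+\log4)}\}$. So there is an absolute constant $C\ge1$ such that, for $L\ge\log2$,
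\[
\mu(B)\ge e^{-L}\quad\Longrightarrow\quad\mu'(B)\ge e^{-L-C\sqrt L}.
\]
By \eqref{eq:first}, $\bar L_{j-1}\le C\sqrt{L_j}$, and hence $\bar L_j/C^2\ge(\bar L_{j-1}/C^2)^2$. The ratio $\bar L_j/C^2$ exceeds $2$ from some absolute index $j_0$ on. If $k\ge j_0$, it follows that $\log H\ge2^{2^{k-j_0}}$. Thus $k=O(\log\log\log H)$.

For the lower bound, let $y_1=4$ and $y_j=k^2y_{j-1}^2$. Let $\mu_j$ be the translate of $\nu$ by $j/k$, and put $B_j=(j/k+y_j,\infty)$ and $p_j=\nu((y_j,\infty))\ge e^{-y_j^2}$. For $i<j$,
\[
\mu_i(B_j)\le\nu\big((y_j+1/k,\infty)\big)\le e^{-y_j/k}p_j=e^{-ky_{j-1}^2}p_j\le p_1\cdots p_j .
\]
So this is a ladder. Since $k^2y_k=(4k^2)^{2^{k-1}}$, its weight is at least $\exp(-ky_k^2)\ge\exp(-(4k^2)^{2^k})$. This is at least $1/H$ for some $k$ of order $\log\log\log H$.

{\bf Exponential laws.} For the lower bound, let $\mu_j$ have rate $2-j/k$. Put $y_j=(4k)^j$, $B_j=(y_j,\infty)$ and $p_j=\mu_j(B_j)\ge e^{-2y_j}$. Since $y_j/k\ge2\sum_{l<j}y_l$, we have $\mu_i(B_j)\le e^{-y_j/k}p_j\le p_1\cdots p_j$ for $i<j$. This ladder has weight at least $\exp(-4(4k)^k)$, which gives the stated order.

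For the upper bound, let $\mu,\mu'$ be mixtures whose rates lie in a common subinterval of $[1,2]$ of length $\delta$. Their density ratio is at most $2e^{\delta y}$, and $\mu((L+1,\infty))\le e^{-L}/2$. Hence
\begin{equation}\label{eq:exp}
\mu(B)\ge e^{-L}\quad\Longrightarrow\quad\mu'(B)\ge e^{-(1+\delta)L-3}.
\end{equation}
With $\delta=1$, \eqref{eq:first} gives $L_j\ge\bar L_{j-1}-3$. So $L_j\ge(j-1)\log2-3$, and $L_j\ge L_{j-1}$ for $j\ge7$.

Now let $k$ be large, and divide $[1,2]$ into $n=\lceil k/8\rceil$ equal cells. Assign to each rung $j$ a cell that contributes at least $p_j/n$ to $\mu_j(B_j)$. The part of $\mu_j$ with rates in this cell has mass at least $p_j/n$. After normalization, it also gives $B_j$ probability at least $p_j/n$. If rungs $i\le j-2$ and $j$ have the same cell, then \eqref{eq:ladder} and \eqref{eq:exp} give
\[
p_ip_{j-1}p_j\ge\mu_i(B_j)\ge\frac{p_i}n\,e^{-3}\Big(\frac{p_j}n\Big)^{1+1/n},
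\]
so that $L_{j-1}\le L_j/n+3\log n+3$. For $j>k/2$ we have $L_{j-1}\ge6\log n+6$, and the last inequality implies $L_j\ge nL_{j-1}/2$.

All but at most $2n$ rungs $j$ have such an earlier rung $i$. This growth therefore occurs for at least $k/5$ indices $j>k/2$, and $L_j\ge L_{j-1}$ at the others. Hence $\log H\ge L_k\ge(k/16)^{k/5}$, and $k=O(\log\log H/\log\log\log H)$. \qed

\end{document}
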